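\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{The exact length of the integer weight\\ in superexpressive floor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several superexpressive networks store the target function in one integer weight and read it with floor units. The number of bits that this integer needs is determined when the preceding activations may be chosen freely. With $r$ floor units, $\varepsilon$-approximation of functions on $[0,1]^d$ with H\"older exponent $\beta\le1$ and constant $F$ takes $(\gamma_r+o(1))(F/2\varepsilon)^{d/\beta}\log^{(r)}(1/\varepsilon)$ bits, where $\log^{(r)}$ is the $r$-fold binary logarithm, $\gamma_1=1$ and $\gamma_r=\beta/d$ for $r\ge2$. For every $\beta>0$, adding $s$ ReLU units divides the length by $2^{\Theta(s)}$ until it reaches the order of the metric entropy, which happens at $s\asymp\log^{(r+1)}(1/\varepsilon)$. This leads to the minimax regression rate for a prescribed range of the weight.
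\end{abstract}

\noindent\textbf{Introduction.}
Building on Yarotsky \cite{Y}, Beknazaryan \cite{Be} approximates H\"older functions on $[0,1]^d$ by networks
\begin{equation}\label{source}
Z_q(\bx)=2K\phi\big(q\,\sigma(k_M+g_M(\bx))\big)-K,\qquad \phi(t)=t-\lfloor t\rfloor .
\end{equation}
Here $g_M(\bx)$ is the number of the grid cell containing $\bx$, the activation $\sigma$ is chosen to suit Kronecker's theorem, and only the integer $q$ depends on the target. For H\"older exponent $\beta\le1$ and constant $F$, Theorem 2 of \cite{Be} attains accuracy $\varepsilon$ with an integer of $(2d/\beta+1+o(1))(2F/\varepsilon)^{d/\beta}\log(1/\varepsilon)$ bits. The metric entropy of the class is only of order $\varepsilon^{-d/\beta}$ \cite{KT}. The same extra logarithm appears in the floor--exponential networks of \cite{CWW} and in the four-layer networks of \cite{LSYZ}. Both papers remove it with more elaborate decoders; in \cite{CWW} a look-up activation is applied to the stored integer itself. Their lower bounds on the weights, like all others known to us, are of the order of the entropy. Such bounds cannot tell whether a better $\sigma$, or more floor and ReLU units, would remove the logarithm from \eqref{source}.

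We answer this question. Allow arbitrary computations on $\bx$ alone, and let $r$ floor units and $s$ ReLU units, connected in any way, act on quantities that depend on $q$. Let $B_{r,s}(\varepsilon)$ be the least number of bits of $q$ that suffices for uniform accuracy $\varepsilon$. We show that for $\beta\le1$
\begin{equation}\label{main1}
B_{1,0}(\varepsilon)\sim\Big(\frac F{2\varepsilon}\Big)^{d/\beta}\log\frac1\varepsilon,\qquad
B_{r,0}(\varepsilon)\sim\frac\beta d\Big(\frac F{2\varepsilon}\Big)^{d/\beta}\log^{(r)}\frac1\varepsilon\quad(r\ge2),
\end{equation}
and that for all $\beta>0$ and $r\ge1$, uniformly in $s\ge0$,
\begin{equation}\label{main2}
c\,\varepsilon^{-d/\beta}\Big(1+2^{-Cs}\log^{(r)}\frac1\varepsilon\Big)\le B_{r,s}(\varepsilon)\le C\varepsilon^{-d/\beta}\Big(1+2^{-cs}\log^{(r)}\frac1\varepsilon\Big).
\end{equation}
Thus, within the architecture of \eqref{source}, the bound of \cite{Be} can be improved by the factor $(2d/\beta+1)4^{d/\beta}$ and by no more. Each further floor unit replaces the excess factor by its logarithm, while each ReLU unit is worth only a constant factor. No fixed number of these units reaches the entropy. The iterated logarithm remains when all weights of the decoder are real and depend on the target. If they are all integers, the full logarithm remains for every fixed number of units.

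The lower bounds come from a conflict between the weights and the targets. An interval of integers has few $k$-fold sums, whereas a net of a H\"older ball has many. We show that at one of $r+1$ suitable scales a network with $r$ floors is close to a Freiman homomorphism (see \cite{TV}), so that it cannot create new sums. The upper bounds combine known coding devices: piecewise polynomial nets \cite{BS}, blocks of several sizes as in succinct data structures \cite{J} and in \cite{LSYZ}, radix codes \cite{CWW}, Chinese remaindering \cite{FLWW} and bit extraction \cite{BMM}. We do not determine the constant in the exponent of $2^{-\Theta(s)}$, and we do not treat networks that multiply two quantities depending on $q$.

\bigskip
\noindent\textbf{Floor units and sumsets.}
This part contains the definitions and four lemmas. Logarithms are binary, $|\cdot|$ is the Euclidean norm and $\rho(t)=\max(t,0)$ is the ReLU. For $\beta,F>0$ and $K\in\mathbb N$ put $\bar\beta=\lceil\beta\rceil-1$. The class $\HH=\HH^\beta_d(F,K)$ consists of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\bar\beta$ have uniform norm less than $K$ and whose derivatives of order $\bar\beta$ are $(\beta-\bar\beta)$-H\"older with constant $F$ for the norm $|\cdot|_\infty$. For $\beta\le1$ this is the class of \cite{Be}. Denote
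$$\kappa=d/\beta,\quad N=\varepsilon^{-\kappa},\quad \lambda_0=1/\varepsilon,\quad\lambda_{j+1}=\log\lambda_j,\quad \gamma_1=1,\quad\gamma_j=\min(1,1/\kappa)\ \ (j\ge2).$$
Throughout, $r\ge1$ is fixed and $\varepsilon$ is sufficiently small. The constants $c,C>0$ depend only on $d,\beta,F,K,r$ and on quantities declared fixed. The partition of $[0,1]^d$ into $M^d$ equal cubes is denoted by $\PP_M$.

\begin{definition}
An $(r,s)$-network is a sequence of at most $r$ floor units and at most $s$ ReLU units. Each unit is applied to an affine function of the inputs and of the earlier units, and the output is an affine function of the inputs and of all units.

Measurable functions $Z_\bq:[0,1]^d\to\R$, $\bq\in\Z^p$, form a $(p,r,s)$-family if for every $\bx$ the map $\bq\mapsto Z_\bq(\bx)$ is computed by an $(r,s)$-network. Its real coefficients may depend on $\bx$ in any way.

The family $\varepsilon$-approximates $\HH$ with $B=p\log(2Q+1)$ bits, where $Q\in\mathbb N$, if every $f\in\HH$ is within $\varepsilon$ of some $Z_\bq$ with $|\bq|_\infty\le Q$. The least such $B$ over all $(1,r,s)$-families, for the uniform norm, is $B_{r,s}(\varepsilon)$.
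\end{definition}

The networks \eqref{source} form a $(1,1,0)$-family for every $\sigma$. So do the floor--exponential networks with a skip connection in \cite{CWW} and, for a fixed quantization, the networks of \cite[Theorem 1]{FLWW}.

\begin{definition}
Fix $R\ge1$. A chart is a triple $(\ell,A,\bc)$, where $\ell:\R^p\to\R$ and $A:\R^p\to\R^r$ are affine and $\bc\in\R^r$. Its values at $\bq$ are the numbers
$$\ell(\bq)+\bc\cdot\bv,\qquad \bv\in A(\bq)+\Z^r,\quad|\bv|\le R .$$
An atlas of size $P$ assigns a list of $P$ charts to every $\bx\in[0,1]^d$.
\end{definition}

The first lemma removes the nesting of floors. It is an elementary linear relative of the representation of generalized polynomials in \cite{BL}. What matters here is that $R$ does not depend on the coefficients.

\begin{lemma}\label{normal}
For every $(r,s)$-network there are $2^s$ charts, with $R=r^2$, such that the output at any input $\bq\in\R^p$ is a value at $\bq$ of one of them. If the coefficients of the network are bounded by $W\ge2$, those of the charts are bounded by $W^{C(r,s)}$.
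\end{lemma}
\begin{proof}
Add unused floor units so that there are exactly $r$. Fix the set of active ReLU units, and replace each ReLU by the identity or by zero accordingly. On the inputs with this pattern the output is $\ell_0(\bq)+\bc_0\cdot\bn$, where the outputs $\bn\in\Z^r$ of the floor units satisfy
$$L(\bq)-T\bn\in[0,1)^r .$$
Here $\ell_0$ and $L$ are affine, and $T$ is lower triangular with unit diagonal. From row $j$ of $T^{-1}$ subtract integer multiples of rows $j-1,\dots,1$, in this order, to bring its entries into $[0,1]$. This gives an integer lower triangular matrix $U$ with unit diagonal such that $S=UT^{-1}$ has entries in $[0,1]$. The vector
$$\bv=S(L(\bq)-T\bn)=SL(\bq)-U\bn$$
lies in $SL(\bq)+\Z^r$ and satisfies $|\bv|\le r^2$. Substituting $\bn=U^{-1}(SL(\bq)-\bv)$ in the output gives the chart. Since $U=ST$ has determinant one, all coefficients of the chart are fixed polynomials in the entries of $S$ and the coefficients of the network.
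\end{proof}

Next we choose $r+1$ scales. Fix $0<\tau<\gamma_r$ and put
$$H_j=\lambda_{r-1-j}^{\tau}\ \ (0\le j<r),\qquad H_r=2^N,\qquad\delta_0=5\varepsilon,\qquad\delta_j=2RH_0\cdots H_{j-1}\delta_{j-1}\ \ (1\le j\le r).$$
Then $\delta_j=\varepsilon\lambda_{r-j}^{\tau+o(1)}$ for $j\ge1$. The quantity $V_j=\delta_j^{-\kappa}\log H_j$ equals $N\lambda_{r-j}^{1-\tau\kappa+o(1)}$ for $1\le j<r$, and $N^{2-\tau+o(1)}$ for $j=r$. Consequently
\begin{equation}\label{scales}
\delta_j^{-\kappa}\ge N^{1-\tau-o(1)}\ \text{ for all } j,\qquad V_0\asymp N\lambda_r,\qquad \frac{V_j}{N\lambda_r^{t}}\to\infty\ \text{ for $j\ge1$ and every fixed $t$}.
\end{equation}

\begin{lemma}\label{gap}
For every $\bc\in\R^r$ there are $j\in\{0,\dots,r\}$ and $\bc'\in\R^r$, with $\bc'=\bc$ if $j=0$, such that $R|\bc-\bc'|\le\delta_j$ and
\begin{equation}\label{G}
\bn\in\Z^r,\quad|\bn|\le H_j,\quad|\bc'\cdot\bn|\le H_j\delta_j\qquad\Longrightarrow\qquad\bc'\cdot\bn=0 .
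\end{equation}
\end{lemma}
\begin{proof}
Start with $\bc_0=\bc$. Suppose that $\bc_j$ is orthogonal to linearly independent integer vectors $\bn_0,\dots,\bn_{j-1}$ with $|\bn_i|\le H_i$. If \eqref{G} holds for $\bc'=\bc_j$, stop. Otherwise let $\bn_j$ violate it. As $\bc_j\cdot\bn_j\ne0$, this vector is independent of the earlier ones. Let $\bc_{j+1}$ be the projection of $\bc_j$ on the orthogonal complement of $\bn_0,\dots,\bn_j$.

The Gram determinant of these vectors is a positive integer. Hence the distance from $\bn_j$ to the span of the earlier ones is at least $1/(H_0\cdots H_{j-1})$, and
$$|\bc_{j+1}-\bc_j|\le H_0\cdots H_{j-1}\,|\bc_j\cdot\bn_j|\le \delta_{j+1}/(2R).$$
The process stops at some $j\le r$, because $\bc_r=0$ if it is reached. At that point $R|\bc-\bc_j|\le(\delta_1+\dots+\delta_j)/2\le\delta_j$.
\end{proof}

We fix such $j$ and $\bc'$ for every $\bc$. We call $j$ the \textit{type} of the chart $(\ell,A,\bc)$, and $(\ell,A,\bc')$ its \textit{reduction}. Reduction changes each value by at most $\delta_j$, and changes nothing if $j=0$.

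Now let $X$ be a finite set and let $Y\subset\R^X$ be finite. Distances in $\R^X$ are taken in the maximum norm, and $kY$ denotes the set of sums of $k$ elements of $Y$, with repetitions allowed.

\begin{lemma}\label{few}
Attach to every $\bx\in X$ the reduction of one chart of type $j$. Suppose that for every $y\in Y$ there is $\bq_y\in\Z^p$ with $|\bq_y|_\infty\le Q$ such that each $y(\bx)$ is a value at $\bq_y$ of the chart attached to $\bx$. If $2Rk\le H_j$ and $k\operatorname{diam}Y\le H_j\delta_j$, then
$$|kY|\le k^p2^B,\qquad\text{where } B=p\log(2Q+1).$$
\end{lemma}
\begin{proof}
Let $y_1,\dots,y_k,y_1',\dots,y_k'\in Y$ satisfy $\sum\bq_{y_i}=\sum\bq_{y'_i}$, and fix $\bx\in X$. The maps $\ell$ and $A$ are affine, so
$$\sum_i y_i(\bx)-\sum_i y_i'(\bx)=\bc'\cdot\bn,\qquad\bn=\sum_i\bv_i-\sum_i\bv_i'\in\Z^r,\quad|\bn|\le2Rk .$$
The left side has absolute value at most $k\operatorname{diam}Y$, and therefore vanishes by \eqref{G}. Thus $\sum y_i$ is determined by $\sum\bq_{y_i}$, which takes at most $(2kQ+1)^p\le k^p2^B$ values.
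\end{proof}

\begin{lemma}\label{many}
{\rm(a)} Let $0<a\le b$. Suppose that for every $\omega\in\{-1,1\}^X$ some $y\in Y$ satisfies $a\le\omega(\bx)y(\bx)\le b$ on $X$. Then $|kY|\ge(ka/b)^{|X|}$ for all $k\in\mathbb N$.

{\rm(b)} Suppose that the distances between distinct points of $Y$ lie in $[\delta,b\delta]$, where $\delta>0$ and $b\in\mathbb N$. Then $|kY|\ge|Y|^t$ for $k=\sum_{i=0}^{t-1}(b+1)^i$.
\end{lemma}
\begin{proof}
(a) Given $z\in\R^X$, choose $y\in Y$ according to the signs of $z$. Then $|z(\bx)-y(\bx)|\le\max(|z(\bx)|-a,b)$. Repeating this step $k$ times shows that every point of $[-ka,ka]^X$ is within $b$ of $kY$. Now compare volumes.

(b) The sums $\sum_{i<t}(b+1)^iy_i$ belong to $kY$ and are distinct. Indeed, let $i$ be the last index at which two sequences differ. That term contributes a difference of norm at least $(b+1)^i\delta$, while the earlier terms contribute at most $((b+1)^i-1)\delta$.
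\end{proof}

\bigskip
\noindent\textbf{Lower bounds for the weights.}
We prove two bounds for atlases and then apply them to networks. In both propositions $R$ is fixed, $\bq$ ranges over $\Z^p\cap[-Q,Q]^p$ and $B=p\log(2Q+1)$.

\begin{proposition}\label{exact}
Let $\beta\le1$, let $p$ be fixed, and take an atlas of size one. Suppose that for every $f\in\HH$ there is $\bq$ such that, for all $\bx$, the chart of $\bx$ has a value at $\bq$ within $\varepsilon$ of $f(\bx)$. Then $B\ge(\gamma_r-o(1))(F/2\varepsilon)^\kappa\lambda_r$.
\end{proposition}
\begin{proof}
We may assume that $B\le CN\lambda_r$. Fix $\theta\in(0,1)$. Let $E_j$ be the set of points whose chart has type $j$, and put
$$e_0=\varepsilon,\qquad e_j=2\delta_j\ \ (j\ge1),\qquad h_j=\big(2(1+\theta)e_j/F\big)^{1/\beta}.$$
Let $X\subset E_j$ be a set whose points are at $|\cdot|_\infty$-distance at least $h_j$ from each other. For every $\omega\in\{-1,1\}^X$ the function $(1+\theta)e_j\omega$ is $F$-Lipschitz on $X$ for the metric $|\cdot|_\infty^\beta$. Extend it to the cube with the same constant and truncate it at $\pm(1+\theta)e_j$. Since $e_j\to0$, the result belongs to $\HH$.

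Approximating this function and reducing the charts, we obtain a vector $y$ of values with $\theta e_j\le\omega(\bx)y(\bx)\le3e_j$ on $X$. These vectors form a set of diameter at most $12\delta_j$. Lemmas \ref{few} and \ref{many}(a), with $k=\lfloor H_j/(12R)\rfloor$, give $(\theta k/3)^{|X|}\le k^p2^B$. Hence
\begin{equation}\label{pack}
|X|\le(1+o(1))\big(B/\log H_j+p\big).
\end{equation}

For $j\ge1$ take $X$ maximal. Then $E_j$ is covered by $|X|$ cubes of side $2h_j$. By \eqref{pack} and \eqref{scales}, their total volume is at most $C(B/V_j+p\delta_j^\kappa)=o(1)$. Thus $E_0$ contains a Borel set of measure $1-o(1)$. By averaging, some translate of the lattice $h_0\Z^d$ has at least $(1-o(1))h_0^{-d}$ points in that set. Applying \eqref{pack} to these points gives
$$B\ge(1-o(1))\,h_0^{-d}\log H_0=(\tau-o(1))\Big(\frac F{2(1+\theta)\varepsilon}\Big)^\kappa\lambda_r .$$
It remains to let $\theta\to0$ and $\tau\to\gamma_r$.
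\end{proof}

When ReLU units are present, the chart used at a point depends on the target. We therefore use targets that oscillate at all $r+1$ scales at once.

\begin{proposition}\label{order}
Let $\beta>0$, and take $J$ atlases of size $P$, where $P\le\lambda_r$ and $p+\log J\le\sqrt N$. Suppose that for every $f\in\HH$ one can choose an atlas, a vector $\bq$ and a measurable function $Z$ with $\|Z-f\|_{L^1}\le\varepsilon$, so that each $Z(\bx)$ is within $\varepsilon$ of a value at $\bq$ of a chart of $\bx$. Then $B\ge cP^{-16\kappa}N\lambda_r$.
\end{proposition}
\begin{proof}
Take $\tau=\gamma_r/4$. Put $\eta_0=1/8$, $\eta_j=1/(8r)$ for $1\le j\le r$, and $m_j=(P+1)^{2/\eta_j}$. Note that $m_j\le\lambda_r^C$. Let $M_j$ be the largest power of two with $M_j^\beta m_j\delta_j\le c_1$, where $c_1$ is a small constant. By \eqref{scales},
\begin{equation}\label{cells}
M_j^d\asymp(m_j\delta_j)^{-\kappa}\ge N^{3/4-o(1)}.
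\end{equation}
Fix $\psi\in C_c^\infty((0,1)^d)$ equal to $1$ on a cube of volume $1-1/(4r+4)$. Let $\psi_I$ be its copy on a cube $I$, obtained by translating and dilating the argument. If $c_1$ is small enough, then $\HH$ contains all the functions
$$f_\omega=\sum_{j=0}^r\sum_{I\in\PP_{M_j}}5\delta_j\,\omega_{j,I}\,\psi_I,\qquad\omega_{j,I}\in\{0,\dots,m_j-1\},$$
because the $j$-th inner sum has H\"older norm at most $CM_j^\beta m_j\delta_j$. For each $\omega$ choose an atlas, $\bq_\omega$ and $Z_\omega$ as in the hypothesis. For each pair $(\omega,\bx)$ choose a corresponding chart and value.

\textit{Choice of a scale.} Call a pair $(\omega,\bx)$ regular if $|Z_\omega(\bx)-f_\omega(\bx)|\le4\varepsilon$ and $\sum_{I\in\PP_{M_j}}\psi_I(\bx)=1$ for all $j$. For such a pair the chosen value is within $\delta_0$ of $f_\omega(\bx)$. By Markov's inequality and the choice of $\psi$, for each $\omega$ the regular points have measure at least $1/2$. Let $M=\max_jM_j$. Averaging over $\xi$, we find a grid $G=(\xi+M^{-1}\Z^d)\cap[0,1)^d$ such that at least half of the pairs with $\bx\in G$ are regular. Since $\sum_j2\eta_j=1/2$, there is $j$ such that a proportion at least $2\eta_j$ of the pairs with $\bx\in G$ are regular and have a chart of type $j$. Call these pairs good, and write $\eta=\eta_j$, $m=m_j$.

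The grid $G$ splits into sets of $M_j^d$ points, each with one point in every cube of $\PP_{M_j}$. By averaging, we can fix one such set $X$, and all digits $\omega_{i,I}$ with $i\ne j$, so that the proportion of good pairs is still at least $2\eta$. The remaining digits form a vector $\omega\in\{0,\dots,m-1\}^X$. For at least $\eta m^{|X|}$ of these vectors, the set $S$ of good points in $X$ has at least $\eta|X|$ elements.

\textit{Freezing the charts.} There are at most $J(P+1)^{|X|}=Jm^{\eta|X|/2}$ possibilities for the atlas, the set $S$ and the charts chosen on $S$. Keep the vectors $\omega$ that share the most frequent possibility. The number of their distinct restrictions to $S$ is at least
$$\frac{\eta\, m^{|S|}}{Jm^{\eta|X|/2}}\ge\frac\eta J\,m^{\eta|X|/2}\ge m^{\eta|X|/4},$$
where the last step uses \eqref{cells} and $\log J\le\sqrt N$. Keep one $\omega$ for each restriction. On $S$ we have $f_\omega(\bx)=g(\bx)+5\delta_j\omega(\bx)$, with $g$ independent of $\omega$. After reduction of the charts, the chosen values are within $2\delta_j$ of these numbers. They therefore form a set $Y\subset\R^S$ with $|Y|\ge m^{\eta|X|/4}$ and with mutual distances in $[\delta_j,5m\delta_j]$.

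\textit{Counting sums.} Apply Lemma \ref{many}(b) with $b=5m$ and $t=\lfloor\log H_j/(4\log m)\rfloor$, so that $k\le m^{2t}\le\sqrt{H_j}$. We have $\log m=O(\log\lambda_r)=o(\log H_j)$. Hence $t\ge\log H_j/(8\log m)$ and $\max(2R,5m)\le\sqrt{H_j}$, and the latter inequality allows us to apply Lemma \ref{few}. Together the lemmas give
$$B+\frac p2\log H_j\ge t\log|Y|\ge\frac{\eta|X|}{32}\log H_j .$$
By \eqref{cells}, $p=o(|X|)$, and so $B\ge cm_j^{-\kappa}V_j$. The claim follows from \eqref{scales}, using $m_0\le(2P)^{16}$ if $j=0$ and $m_j\le\lambda_r^C$ if $j\ge1$.
\end{proof}

\begin{theorem}\label{lower}
Let a $(p,r,s)$-family $\varepsilon$-approximate $\HH$ with $B$ bits.

{\rm(i)} If $\beta\le1$, $s=0$, $p$ is fixed and the approximation is uniform, then
$$B\ge(\gamma_r-o(1))(F/2\varepsilon)^\kappa\lambda_r .$$

{\rm(ii)} For all $\beta>0$, $s\ge0$ and $p\le\sqrt N$, and even for approximation in $L^1$,
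$$B\ge cN\big(1+2^{-s\max(1,16\kappa)}\lambda_r\big).$$
\end{theorem}
\begin{proof}
By Lemma \ref{normal}, the family is described by one atlas of size $2^s$. Part (i) is then Proposition \ref{exact}. For (ii), the $\varepsilon$-entropy of $\HH$ in $L^1$ is of order $N$ \cite{Cl}, so $B\ge cN$. This suffices if $2^s>\lambda_r$. Otherwise combine it with Proposition \ref{order}.
\end{proof}

So far the target has entered only through $\bq$. We now let it determine every weight of the decoder. The map $\ba$ below may be the output of any layers, with any activations, that do not depend on the target.

\begin{theorem}\label{allweights}
Fix $p_0,r,s$. Let $\ba:[0,1]^d\to\R^{p_0}$ be measurable; it may depend on $\varepsilon$. Suppose that every $f\in\HH$ is within $\varepsilon$ in $L^1$ of $\mathcal N_f\circ\ba$, where $\mathcal N_f$ is an $(r,s)$-network with coefficients bounded by $W\ge2$.

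{\rm(i)} If the coefficients are integers, then $\log W\ge cN\lambda_1$.

{\rm(ii)} If the coefficients are real and $|\ba(\bx)|_\infty\le W$ for all $\bx$, then $\log W\ge cN\lambda_r$.
\end{theorem}
\begin{proof}
Append the constant $1$ to $\ba$. Truncating the output at $\pm K$ does not increase the error, and the values $\pm K$ are supplied by two constant charts. It is therefore enough to represent the output $Z$ at the points where $|Z|\le K$.

(i) The floor units produce integers. So for each of the $2^s$ ReLU patterns there is an integer vector $\bw$ with $|\bw|_\infty\le W^C$ such that $Z\in\bw\cdot\ba(\bx)+\Z$. Let $\bq$ be the list of these vectors. Then $Z$ is a value of the one-dimensional chart with $\ell=0$, $A(\bq)=\bw\cdot\ba(\bx)$, $\bc=1$ and $R=K$. Proposition \ref{order} applies with $1$ in place of $r$ and with $B\le C\log W$.

(ii) Apply Lemma \ref{normal} to $\mathcal N_f$. At each point one of $2^s$ representations
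\begin{equation}\label{rep}
Z=\bw_0\cdot\ba(\bx)+\bc\cdot\bv,\qquad v_j\in\bw_j\cdot\ba(\bx)+\Z,\qquad|\bv|\le C,
\end{equation}
holds, where $\bc$ and the $\bw_j$ are bounded by $W^C$ and do not depend on $\bx$.

We first arrange that $|\bc|_\infty\le2$. Let $\bz$ be an integer vector nearest to $\bc$. If $\bz=0$, there is nothing to do. Otherwise assume that $|z_1|=|\bz|_\infty$ and put
$$v_1'=\bw_0\cdot\ba(\bx)+\bz\cdot\bv=Z-(\bc-\bz)\cdot\bv .$$
This number is bounded by a constant and belongs to $(\bw_0+\sum_jz_j\bw_j)\cdot\ba(\bx)+\Z$. In the identity $Z=v_1'+(\bc-\bz)\cdot\bv$ substitute
$$v_1=\Big(v_1'-\bw_0\cdot\ba(\bx)-\sum_{j>1}z_jv_j\Big)\Big/z_1 .$$
The result is a representation \eqref{rep} in the variables $v_1',v_2,\dots,v_r$ with $|\bc|_\infty\le2$.

Now round the entries of $\bc$ to multiples of $\varepsilon/C$, and those of the $\bw_j$ to multiples of $1/D$, where $D=\lceil CW/\varepsilon\rceil$. Move each $v_j$ by the same amount as $\bw_j\cdot\ba(\bx)$. For large $C$ this changes $Z$ by at most $\varepsilon$ and keeps $\bv$ bounded. Let $\bq$ list the integer vectors $D\bw_j$ of all $2^s$ representations. Each choice of the rounded vectors $\bc$ defines an atlas. Thus $\log J\le C\lambda_1$ and $B\le C\log(W/\varepsilon)$, and Proposition \ref{order} completes the proof.
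\end{proof}

\bigskip
\noindent\textbf{Network construction and approximation.}
We use a version of Kronecker's theorem in which every coordinate has its own precision. Let $\|\cdot\|_{\mathbb T}$ be the distance to the nearest integer.

\begin{lemma}\label{kron}
Let $D_1,\dots,D_m\in\mathbb N$ and $\alpha_t=1/(D_1\cdots D_t)$. For all $\vartheta_1,\dots,\vartheta_m\in\R$ there is an integer $0\le q<D_1\cdots D_m$ with $\|q\alpha_t-\vartheta_t\|_{\mathbb T}\le1/D_t$ for every $t$.
\end{lemma}
\begin{proof}
Put $q_t=\lfloor D_t\phi(\vartheta_t)\rfloor$ and $q=\sum_tq_tD_1\cdots D_{t-1}$. Then both $\phi(q\alpha_t)$ and $\phi(\vartheta_t)$ lie in $[q_t/D_t,(q_t+1)/D_t)$.
\end{proof}

We say that a set of functions can be \textit{stored} with error $\zeta\le1/2$ in $\sum_t\log D_t$ bits if there are integer-valued functions $G_t$ such that every $g$ in the set satisfies, for suitable $\vartheta_t$ and all $\bx$,
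$$\Big\|g(\bx)-\sum_t\vartheta_tG_t(\bx)\Big\|_{\mathbb T}+\sum_t\frac{|G_t(\bx)|}{D_t}\le\zeta .$$
The function $a=\sum_t\alpha_tG_t$ does not depend on $g$, and Lemma \ref{kron} provides $q$ with $\|qa(\bx)-g(\bx)\|_{\mathbb T}\le\zeta$ for all $\bx$. By concatenating the lists $(D_t)$, several functions can be stored in the same $q$, each with its own $a$. The numbers of bits then add up. We need three examples.

(a) Functions that are constant on the cubes of $\PP_M$ take $M^d\log\lceil1/\zeta\rceil$ bits. The $G_t$ are the indicators of the cubes.

(b) Functions bounded by $1$ that are polynomials of degree at most $\bar\beta$ on the cubes of $\PP_M$ take $CM^d\log(1/\zeta)$ bits. Indeed, let $\bx_I$ be the lower corner of $I$ and put
$$h_{I,\nu}(\bx)=1_I(\bx)\big(M(\bx-\bx_I)\big)^\nu\in[0,1]$$
for multi-indices $\nu$ of degree at most $\bar\beta$. By equivalence of norms, $g=\sum b_{I,\nu}h_{I,\nu}$ with $|b_{I,\nu}|\le C$. Put $D=\lceil C'/\zeta\rceil$ with $C'$ large, and take $G_{I,\nu}=\lfloor Dh_{I,\nu}\rfloor$, $\vartheta_{I,\nu}=b_{I,\nu}/D$ and $D_{I,\nu}=D^2$.

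(c) Let a cube be divided into parts labelled by distinct primes $\pi$, with product $\Pi$. Functions that equal $w_\pi/\pi$ on the part $\pi$, with $w_\pi\in\Z$, and vanish outside the cube take $\log\lceil\Pi/\zeta\rceil$ bits. Use a single function $G$, equal to $\Pi/\pi$ on the part $\pi$ and to zero outside the cube. Take $\vartheta=w/\Pi$, where $w\equiv w_\pi\pmod\pi$ for all $\pi$.

\begin{theorem}\label{upper}
{\rm(i)} If $\beta\le1$, then $B_{r,0}(\varepsilon)\le(\gamma_r+o(1))(F/2\varepsilon)^\kappa\lambda_r$.

{\rm(ii)} For all $\beta>0$ and $s\ge0$ we have $B_{r,s}(\varepsilon)\le CN(1+2^{-cs}\lambda_r)$.
\end{theorem}
\begin{proof}
Fix $\theta\in(0,1/2]$. Let $g^{(1)},\dots,g^{(r)}$ satisfy $\|g^{(j)}\|_\infty\le\Delta_j$, where the numbers $\Delta_j\ge\varepsilon$ do not depend on the target. Store
$$y_j=\frac12+\frac{g^{(j)}}{4\Delta_j}\in\Big[\frac14,\frac34\Big]\qquad\text{with error}\qquad\zeta_j=\frac{\theta\varepsilon}{4r\Delta_j}\le\frac18 .$$
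Then $|\phi(qa_j)-y_j|\le\zeta_j$, and the $(1,r,0)$-family
\begin{equation}\label{net}
Z_q(\bx)=\sum_{j=1}^r\Delta_j\big(4\phi(qa_j(\bx))-2\big)
\end{equation}
approximates $\sum_jg^{(j)}$ within $\theta\varepsilon$.

(i) Choose integers $M_1,\dots,M_r$, each dividing the next, by successively rounding up the numbers
$$(N/\lambda_1)^{1/d},\ \dots,\ (N/\lambda_{r-1})^{1/d},\quad\big(F/(2(1-\theta)\varepsilon)\big)^{1/\beta}.$$
The ratios of consecutive numbers tend to infinity, so rounding changes each by a factor $1+o(1)$. On every cube of $\PP_{M_j}$ let $f_j$ be the mean of the supremum and the infimum of $f$. Then $\|f-f_j\|_\infty\le FM_j^{-\beta}/2$, which is at most $(1-\theta)\varepsilon$ for $j=r$.

Take $g^{(1)}=f_1$, $\Delta_1=K$, and $g^{(j)}=f_j-f_{j-1}$, $\Delta_j=FM_{j-1}^{-\beta}$ for $j\ge2$. Then $\log(1/\zeta_j)=\gamma_j\lambda_j+O(1)$. By (a), each $y_j$ with $j<r$ takes $O(N)$ bits, and $y_r$ takes $(\gamma_r+o(1))M_r^d\lambda_r$ bits. Letting $\theta\to0$ proves (i).

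(ii) Put $\theta=1/2$. We first expand $f$ with bounded integer coefficients. On each cube of $\PP_{2^l}$ let $T_l$ be the Taylor polynomial of $f$ of degree $\bar\beta$ at the lower corner, so that $\|f-T_l\|_\infty\le C2^{-l\beta}$. Starting from $f_{-1}=0$, round the coefficients of $T_l-f_{l-1}$ to multiples of $2^{-l\beta}$ to define
\begin{equation}\label{exp}
f_l=f_{l-1}+2^{-l\beta}\sum_{I\in\PP_{2^l}}\sum_\nu z_{I,\nu}h_{I,\nu},\qquad z_{I,\nu}\in\Z .
\end{equation}
Then $\|T_l-f_l\|_\infty\le C2^{-l\beta}$ for every $l$. It follows that $\|f-f_l\|_\infty\le C_12^{-l\beta}$ and $\|T_l-f_{l-1}\|_\infty\le C2^{-l\beta}$, and hence that $|z_{I,\nu}|\le C$.

Let $L$ be the least integer with $C_12^{-L\beta}\le\varepsilon/2$, so that $2^{Ld}\asymp N$. For an integer $0\le i\le\lambda_{r+1}/d$ put
$$l_j=L-\lceil\lambda_{j+1}/d\rceil\ \ (1\le j<r),\qquad l_r=L-i,\qquad g^{(1)}=f_{l_1},\qquad g^{(j)}=f_{l_j}-f_{l_{j-1}}\ \ (j\ge2).$$
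We can take $\Delta_1=C$ and $\Delta_j=C\varepsilon\lambda_{j-1}^{1/\kappa}$ for $j\ge2$, so $\log(1/\zeta_j)\le C\lambda_j$. By (b), each $y_j$ with $j<r$ takes $O(N)$ bits. If $i=0$, then $y_r$ takes $O(N\lambda_r)$ bits and \eqref{net} has accuracy $\varepsilon$.

Let $i\ge1$. The last floor unit will now also carry the missing part $f_L-f_{L-i}$. Put $i'=\lceil(\log i)/d\rceil\le i$. Call the cubes of $\PP_{2^{L-i}}$ large and those of $\PP_{2^{L-i'}}$ small. A small cube meets at most $i+2\cdot2^{i'd}\le Ci$ cubes of the levels $L-i+1,\dots,L$. Shift their coefficients in \eqref{exp} by a constant to make them nonnegative, and write them in binary. Padding with zeros, we get for any sufficiently large integer constant $C_2$
$$f_L-f_{L-i}=\Phi+\sum_{t=0}^{b-1}\chi_t\Phi_t,\qquad b=C_2i .$$
Here the functions $\chi_t$ take values in $\{0,1\}$ and are constant on small cubes. The functions $\Phi$ and $\Phi_t$ do not depend on $f$, and $0\le\Phi_t\le C2^{-(L-i)\beta}\le1$. Put $w=\sum_t2^t\chi_t$.

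By Chebyshev's estimate, $[2^b,2^{b+1}]$ contains at least $c2^b/b$ primes, which is at least $2^{id}$ if $C_2$ is large. Label the small cubes with such primes, using distinct ones inside each large cube, and let $\pi(\bx)$ be the label at $\bx$. A large cube contains at most $2^{id}/i$ small ones, so the product of its labels has at most $C2^{id}$ bits. In place of $y_r$ we store
$$w/\pi+2^{-b-1}y_r\qquad\text{with error}\qquad2^{-b-1}\zeta_r .$$
We use (c) for the first summand and (b) for the second, each with half of the error, and add the resulting functions $a$ to form $a_r$. The number of bits is at most
\begin{equation}\label{cost}
C2^{(L-i)d}\big(2^{id}+b+\lambda_r\big)\le CN\big(1+2^{-id}\lambda_r\big).
\end{equation}

Since $0\le w<\pi\le2^{b+1}$, we have $u_b:=\phi(qa_r)=w/\pi+\xi$, where
$$2^{-b-4}\le\xi<1/\pi,\qquad|2^{b+1}\xi-y_r|\le\zeta_r .$$
For $t=b-1,\dots,0$, suppose that $u_{t+1}=(w\bmod2^{t+1})/\pi+\xi$ has been computed. The number $z=2^{b+4}(u_{t+1}-2^t/\pi)$ is at least $1$ if $\chi_t=1$ and is negative if $\chi_t=0$. Four ReLU units therefore compute
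$$\chi_t=\rho(z)-\rho(z-1),\qquad u_t=u_{t+1}-\rho(\chi_t+2^t/\pi-1),\qquad\chi_t\Phi_t=\rho(\chi_t+\Phi_t-1).$$
At the end $u_0=\xi$. Replace the last term of \eqref{net} by
$$\Delta_r(2^{b+3}u_0-2)+\Phi+\sum_t\chi_t\Phi_t .$$
The resulting $(1,r,4b)$-family approximates $f_L$ within $\varepsilon/2$, and so approximates $f$ within $\varepsilon$. Taking $i=\min(\lfloor s/(4C_2)\rfloor,\lfloor\lambda_{r+1}/d\rfloor)$, we obtain (ii) from \eqref{cost} and the case $i=0$.
\end{proof}

Combining Theorems \ref{lower} and \ref{upper} gives the main result.

\begin{corollary}\label{cor}
The relations \eqref{main1} and \eqref{main2} hold. In particular, with $r$ floor units, the number of ReLU units necessary and sufficient for a weight of $O(\varepsilon^{-d/\beta})$ bits is of order $\log^{(r+1)}(1/\varepsilon)$.
\end{corollary}

The upper bounds do not need coefficients that vary with $\bx$. The constructions are ordinary networks applied to the fixed functions $a_j$, $1/\pi$, $\Phi$, $\Phi_t$, and a single activation can supply these functions for all $\varepsilon$. To see this, use accuracy $1/m$ with $m=\lceil1/\varepsilon\rceil+1$, and replace $\bx$ by $\lfloor M\bx\rfloor/M$. For $M$ polynomial in $m$ this changes $f$ by at most $m^{-2}\le\varepsilon-1/m$. Each fixed function becomes a finite table. Listing the tables for all large $m$ and all admissible $i$ one after another defines $\sigma$ on $\mathbb N$. Each function then has the form $\sigma(k+g_M(\bx))$, with $k$ polynomial in $1/\varepsilon$.

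For $r=1$ and an integer $\Delta_1$, the network \eqref{net} thus has the architecture of \eqref{source} and integer weights, now for every $\beta>0$. Since the $a_j$ may be reduced modulo one, \eqref{net} also shows that both orders in Theorem \ref{allweights} are attained when $p_0\ge r$.

\bigskip
\noindent\textbf{Application to nonparametric regression.}
Suppose that $n$ independent pairs follow the model $Y_i=f_0(\mathbf X_i)+\epsilon_i$. Here $f_0\in\HH$, the $\mathbf X_i$ are uniform on $[0,1]^d$, and the $\epsilon_i$ are standard normal and independent of them. Over all estimators, the minimax squared $L^2$ risk is of order $n^{-2\beta/(2\beta+d)}$ \cite{St,GKKW}. For fixed $r$ and $s$ define
$$\mathcal R(n,Q)=\inf\ \sup_{f_0\in\HH}\mathbb E_{f_0}\|Z_{\hat q}-f_0\|_{L^2}^2 ,$$
where the infimum is taken over all $(1,r,s)$-families and all integer-valued estimators with $|\hat q|\le Q$.

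\begin{corollary}
For all sufficiently large $n$ and $B=\log(2Q+1)$,
$$\mathcal R(n,Q)\asymp n^{\frac{-2\beta}{2\beta+d}}+\Big(\frac{\log^{(r)}B}{B}\Big)^{2\beta/d}.$$
\end{corollary}
\begin{proof}
Put $\varepsilon_B=(\log^{(r)}B/B)^{\beta/d}$. By Theorem \ref{lower}(ii), for every family some $f_0\in\HH$ has $L^1$ distance, and hence $L^2$ distance, at least $c\varepsilon_B$ from all $Z_q$ with $|q|\le Q$. Together with the unrestricted minimax bound, this gives the lower estimate.

For the upper estimate, Theorem \ref{upper}(ii) provides a family of accuracy $C\varepsilon_B$. Let $\hat f$ be an estimator that attains the minimax rate, and let $Z_{\hat q}$ be nearest to $\hat f$ in $L^2$ among the $Z_q$ with $|q|\le Q$. Then $\|Z_{\hat q}-f_0\|_{L^2}\le2\|\hat f-f_0\|_{L^2}+C\varepsilon_B$.
\end{proof}

Hence the minimax rate is attainable if and only if $\log Q\gtrsim n^{d/(2\beta+d)}\log^{(r)}n$. For $r=1$ this is the order of $\log Q_n$ in \cite{Be}. No choice of $\sigma$ and no method of estimation lets the networks \eqref{source} attain the minimax rate with a weight whose length is of smaller order.

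\end{document}
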